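\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of a Corrected Safety Bound for Fault-Tolerant Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety-critical controller must keep working when some of its sensors fail. Zhang, Li, and Clark combine a bank of Kalman filters with high-order control barrier functions, and their main theorem bounds the probability of safety over a finite horizon. We show that this bound is false as stated, and we give a short proof of a corrected bound that uses a single stopped submartingale. We keep the policy and both hypotheses. We take the process and sensor noises to be independent, the initial state to be known, and the barrier functions to be bounded above. In the corrected bound, the probability of a large estimation error is subtracted, and the decay rate no longer depends on the scale of the barrier function. The product over the barrier functions is retained when there are at most two of them, or under a sign condition on their noise terms. Counterexamples, in which the hypotheses hold over the given horizon, show that none of these three changes can be undone under our assumptions.
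\end{abstract}

\section{Introduction}
\label{sec:intro}

Safety asks that the state of a control system never leave a prescribed region. Control Barrier Functions (CBFs) turn this requirement into a linear constraint on the input \cite{ames2019}. The constraint is evaluated at a state estimate, so a faulty or compromised sensor can defeat it.

Zhang, Li, and Clark \cite{zhang2022} address this problem with one Extended Kalman Filter (EKF) for each possible fault, a chain of barrier functions $h^0,\ldots,h^{d'}$, and a rule for discarding conflicting constraints. Their main result \cite[Theorem 5]{zhang2022} has two hypotheses. Estimates that agree must admit a common control direction, and the uncorrupted filters must be accurate with probability at least $1-\epsilon$. The stated conclusion is
\begin{equation}
\label{eq:claim}
\Pr(\text{safe on }[0,T])\geq(1-\epsilon)\Pi,\quad \Pi=\prod_{d=0}^{d'}q_d\,e^{-\zeta^dT},
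\end{equation}
where $\zeta^d=\sup h^d$ and $q_d$ is the normalized initial margin of $h^d$. The argument imports an exit estimate, extends it in three intermediate results, inducts on $d$, and analyzes the policy in three cases. It also conditions on events that depend on the entire trajectory, after which the noise need not be a Brownian motion.

We do not prove \eqref{eq:claim} in its stated generality, because it is false. We prove a corrected bound by stopping the trajectory where \cite{zhang2022} conditions on it. All the barrier functions can then be placed in one submartingale, and the imported estimate, the induction, and the case analysis are no longer needed.

Our results are the following.
\begin{itemize}
\item We prove a finite-horizon safety bound for the same policy under the same two hypotheses, for independent noises, a known initial state, and finite $\zeta^d$ (Theorem~\ref{th:main}). If $d'\leq1$, or if a sign condition holds, the bound is at least $\prod_d(q_de^{-T})-\epsilon$. A weaker form holds for every $d'$.
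\item We construct a controllable, uniformly detectable system with constant nondegenerate noise that satisfies both hypotheses on $[0,T]$ and violates \eqref{eq:claim} (Theorem~\ref{th:counter}). A variant with random, time-varying noise coefficients satisfies them for all $t\geq0$ (Remark~\ref{rem:alltime}).
\item We show that Theorem~\ref{th:main} fails if the exponent of \eqref{eq:claim} is restored, or if the product is used without the sign condition (Proposition~\ref{prop:counter}). These two examples have degenerate noise and an uncontrollable mode.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} fixes the model. The policy, the corrected theorem, and its proof are in Section~\ref{sec:main}. The counterexamples are in Section~\ref{sec:case}, followed by concluding remarks in Section~\ref{sec:conclusion}.

\section{Related Work}
\label{sec:related}

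Bounding an exit probability by a stopped, exponentially weighted supermartingale is a method of Kushner \cite{kushner1967}. It underlies stochastic barrier certificates \cite{prajna2007,santoyo2021}, and our proof is an application of it. Wang \emph{et al.} \cite{wang2021} apply it to stochastic CBFs and state a product bound for high relative degree, argued by successive conditioning. The factor $e^{-\zeta T}$ in \eqref{eq:claim} comes from \cite[Proposition III.5]{wang2021}. It appears to be a misprint for $e^{-kT}$, where $k$ is the slope of the class-$\mathcal K$ function. Theorem~\ref{th:counter} has $\zeta=k=1$, so it does not depend on this point.

For output feedback, Clark \cite{clark2021} tightens the barrier by a margin that absorbs the estimation error, and we use that margin. Yaghoubi \emph{et al.} \cite{yaghoubi2021} combine it with finite-time bounds by conditioning on a small error. So, Clark, and Fan \cite{so2023} disprove the almost-sure guarantee for zero-CBFs in \cite{clark2021}. Their example has an unbounded barrier function and does not contradict \eqref{eq:claim}. In discrete time, Lin and Egerstedt \cite{lin2026} obtain a bound in which estimation error enters additively, as it does here.

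The filter bank and the conflict rule originate in \cite{clark2020} and are used in \cite{zhang2022,zhang2024}. The triangle inequality and the scaling argument that begin our proof are taken from \cite{zhang2022}. What we add is to evaluate the last barrier function at the estimate and the others at the true state, and to combine them in one process.

\section{Preliminaries}
\label{sec:background}

This section recalls the setting of \cite{zhang2022} and the stochastic calculus that we need.

\subsection{System Model}

\noindent\textbf{Notations.} Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. A superscript $d$ on $h$, $\zeta$, or $Y$ is an index.

The state $x_t\in\mathbb R^n$ and the output $y_t$ obey
\begin{align}
dx_t&=\bar f(x_t,u_t)\,dt+\sigma_t\,dW_t,\label{eq:state}\\
dy_t&=(cx_t+a_t)\,dt+\nu_t\,dV_t,\label{eq:output}
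\end{align}
where $\bar f(x,u)=f(x)+g(x)u$, the maps $f$ and $g$ are locally Lipschitz, and $a_t$ is the fault signal. The safe region is $\mathcal C=\{x:h(x)\geq0\}$, and
\[
\mathcal S=\{x_t\in\mathcal C\text{ for all }t\in[0,T]\}
\]
is the event of interest. Put $h^0=h$ and, for $d<d'$,
\begin{equation}
\label{eq:chain}
h^{d+1}=\nabla h^df+\tfrac12\operatorname{tr}(\sigma^\top\nabla^2h^d\,\sigma)+h^d.
\end{equation}
This definition takes $\sigma_t=\sigma$ to be constant when $d'\geq1$. The next assumption collects our conventions.

\begin{assumption}
\label{as:model}
The processes $W$ and $V$ are independent Brownian motions for a filtration satisfying the usual conditions, and $a,u,\sigma,\nu$ are progressively measurable. The closed loop has a solution on $[0,T]$, and every filter starts at the deterministic initial state $x_0$. Each $h^d$ is $C^2$ with $\zeta^d=\sup h^d\in(0,\infty)$, and $\nabla h^dg=0$ for $d<d'$.
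\end{assumption}

If some $\zeta^d$ is infinite, then $\Pi=0$ and \eqref{eq:claim} says nothing.

Assumptions 1 and 2 of \cite{zhang2022} impose four further requirements, which we call the \emph{regularity conditions}:
\begin{itemize}
\item the system is controllable;
\item $\mathbf E(\sigma_t\sigma_t^\top)$ and $\mathbf E(\nu_t\nu_t^\top)$ are uniformly positive definite;
\item the error in linearizing $\bar f$ in $x$ is uniformly quadratic for small displacements;
\item for the output matrix $\bar c$ of each filter, some bounded $\Theta(x)$ makes the symmetric part of $\partial\bar f/\partial x+\Theta\bar c$ uniformly negative definite (uniform detectability).
\end{itemize}
Theorem~\ref{th:main} does not need them, and the system in Theorem~\ref{th:counter} satisfies them.

\subsection{Background and Preliminary Results}

The proof of Theorem~\ref{th:main} uses It\^o's formula and two standard facts \cite{karatzas1991}. First, $d(AB)=A\,dB+B\,dA+d\langle A,B\rangle$. Hence a product of nonnegative It\^o processes has nonnegative drift whenever their drifts and pairwise covariation rates are nonnegative. Second, a bounded It\^o process with nonnegative drift is a submartingale.

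\section{Safe Control Under Sensor Faults and Attacks}
\label{sec:main}

One of $m$ faults $r_1,\ldots,r_m$ occurs, and the controller does not know which. Under $r_i$, the signal $a_t$ is arbitrary on a known set of sensors $\mathcal F(r_i)$ and zero elsewhere.

\noindent\textbf{Problem Statement:} For the policy below, find a lower bound on $\Pr(\mathcal S)$ under each fault $r_i$.

\subsection{Sensor Fault-Tolerant Strategy}

Let $\bar y_{t,i}$, $\bar c_i$, and $\bar\nu_{t,i}$ be obtained by deleting the rows indexed by $\mathcal F(r_i)$. The $i$-th EKF is
\[
d\hat x_{t,i}=\bar f(\hat x_{t,i},u_t)\,dt+K_{t,i}(d\bar y_{t,i}-\bar c_i\hat x_{t,i}\,dt).
\]
Its gain is $K_{t,i}=P\bar c_i^\top(\bar\nu_{t,i}\bar\nu_{t,i}^\top)^{-1}$, where
\[
\dot P=FP+PF^\top+\sigma_t\sigma_t^\top-K_{t,i}\bar c_iP
\]
and $F=\frac{\partial\bar f}{\partial x}(\hat x_{t,i},u_t)$. For $i\neq j$, the estimate $\hat x_{t,i,j}=\hat x_{t,j,i}$ is built in the same way without the sensors in $\mathcal F(r_i)\cup\mathcal F(r_j)$.

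Fix positive parameters $\gamma_i$ and $\theta_{ij}=\theta_{ji}$. Let $\bar h_i^d\geq0$ be the supremum of $h^d$ over the points within distance $\gamma_i$ of a zero of $h^d$, with $\bar h_i^d=0$ if there is no zero. Put $\hat h_i^d=h^d-\bar h_i^d$. Under fault $r_i$, the margins in \eqref{eq:claim} are $q_d=\hat h_i^d(x_0)/\zeta^d$. Let $\Omega_i$ be the set of inputs $u$ such that, at the point $\hat x_{t,i}$,
\begin{multline}
\label{eq:omega}
\nabla h^{d'}(f+gu)-\gamma_i\|\nabla h^{d'}K_{t,i}\bar c_i\|\\
+\tfrac12\operatorname{tr}\big(\bar\nu_{t,i}^\top K_{t,i}^\top\nabla^2h^{d'}K_{t,i}\bar\nu_{t,i}\big)+\hat h_i^{d'}\geq0.
\end{multline}

At time $t$, the policy runs through the following steps. It stops as soon as $\bigcap_{j\in Z_t}\Omega_j$ is nonempty after a step, and it takes any $u_t$ in that set.
\begin{enumerate}
\item Set $Z_t=\{1,\ldots,m\}$.
\item Delete every $j$ for which some $l\neq j$ satisfies both $\|\hat x_{t,j}-\hat x_{t,l}\|>\theta_{jl}$ and $\|\hat x_{t,j}-\hat x_{t,j,l}\|>\theta_{jl}/2$.
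\item Delete indices in decreasing order of their residuals until the constraints are feasible.
\end{enumerate}

Call filter $i$ \emph{accurate} at time $t$ if $\|\hat x_{t,i}-x_t\|\leq\gamma_i$ and $\|\hat x_{t,i}-\hat x_{t,i,j}\|\leq\theta_{ij}/2$ for all $j\neq i$. The hypotheses of \cite[Theorem 5]{zhang2022} are as follows.

\smallskip
\noindent\emph{Condition 1.} At each time $t$, if $Z$ is a set of indices with $\|\hat x_{t,j}-\hat x_{t,l}\|\leq\theta_{jl}$ for all distinct $j,l\in Z$, then some $v$ satisfies $(\nabla h^{d'}g)(\hat x_{t,j})\,v>0$ for all $j\in Z$.

\smallskip
\noindent\emph{Condition 2.} Under fault $r_i$, with probability at least $1-\epsilon$, filter $i$ is accurate at every $t\in[0,T]$.

\smallskip
We have written out the filter indices in \eqref{eq:omega} and the set $Z$ in Condition 1 as the proof in \cite{zhang2022} uses them. The range of $t$ in Condition 2 is left unspecified there. Taking $t\in[0,T]$ gives the weaker hypothesis, so Theorem~\ref{th:main} also covers the reading $t\geq0$.

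\subsection{Safety Guarantee}

Under fault $r_i$, define
\[
p_d=\frac{h^d(x_0)}{\zeta^d}e^{-T}\quad(d<d'),\qquad p_{d'}=\frac{\hat h_i^{d'}(x_0)}{\zeta^{d'}}e^{-T}.
\]
Thus $p_d\geq q_de^{-T}$ for every $d$.

\begin{Theorem}
\label{th:main}
Let the fault be $r_i$. Suppose that Assumption~\ref{as:model} and Conditions 1 and 2 hold, and that all $q_d\geq0$. Then every input that follows the policy gives
\begin{equation}
\label{eq:general}
\Pr(\mathcal S)\geq p_{d'}\Big(1-\sum_{d<d'}(1-p_d)\Big)-\epsilon.
\end{equation}
Suppose in addition that
\begin{equation}
\label{eq:sign}
\nabla h^d\,\sigma\sigma^\top(\nabla h^l)^\top\geq0\quad\text{for }0\leq d<l<d',
\end{equation}
which is no restriction when $d'\leq1$. Then
\begin{equation}
\label{eq:product}
\Pr(\mathcal S)\geq\prod_{d=0}^{d'}p_d-\epsilon.
\end{equation}
\end{Theorem}

\begin{proof}
If $\|\hat x_{t,j}-\hat x_{t,l}\|>\theta_{jl}$, then one of the two estimates is farther than $\theta_{jl}/2$ from $\hat x_{t,j,l}$, and Step 2 deletes it. Condition 1 therefore applies to the indices that survive Step 2, and a large multiple of $v$ meets all their constraints. So Step 3 is never reached. Step 2 cannot delete an accurate filter, and hence $u_t\in\Omega_i$ whenever filter $i$ is accurate.

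For $t\leq T$, define
\[
Y_t^d=e^{t-T}\frac{h^d(x_t)}{\zeta^d}\ \ (d<d'),\qquad
Y_t^{d'}=e^{t-T}\frac{\hat h_i^{d'}(\hat x_{t,i})}{\zeta^{d'}}.
\]
Then $Y_t^d\leq1$ and $Y_0^d=p_d$. For \eqref{eq:general} and \eqref{eq:product}, respectively, let
\[
M=Y^{d'}\Big(1-\sum_{d<d'}(1-Y^d)\Big)\quad\text{or}\quad M=\prod_{d=0}^{d'}Y^d.
\]
We must show that $M_0\leq\Pr(\mathcal S)+\epsilon$, and we may assume $M_0>0$. Let $\tau$ be the infimum of the times at which $M_t=0$, filter $i$ is inaccurate, or $t=T$.

Consider $t<\tau$. The factors of $M$ start positive and have not vanished, so they are positive. The factor in parentheses is at most $Y^d$ for each $d<d'$, so every $Y_t^d$ is positive in both cases. In particular $h^{d'}(\hat x_{t,i})>\bar h_i^{d'}\geq0$. By the definition of $\bar h_i^{d'}$, the function $h^{d'}$ has no zero within distance $\gamma_i$ of $\hat x_{t,i}$, so it is positive at $x_t$. Thus
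\begin{equation}
\label{eq:positive}
h^d(x_t)>0\quad\text{for all }d\leq d'\text{ and }t<\tau.
\end{equation}

For $d<d'$, It\^o's formula and \eqref{eq:chain} show that $Y^d$ has drift $e^{t-T}h^{d+1}(x_t)/\zeta^d$, which is positive before $\tau$. Filter $i$ does not see $a_t$, so
\[
d\hat x_{t,i}=\big(\bar f(\hat x_{t,i},u_t)+K_{t,i}\bar c_i(x_t-\hat x_{t,i})\big)dt+K_{t,i}\bar\nu_{t,i}\,dV_t.
\]
Before $\tau$ we have $\|x_t-\hat x_{t,i}\|\leq\gamma_i$ and $u_t\in\Omega_i$. By \eqref{eq:omega} and the Cauchy--Schwarz inequality, $Y^{d'}$ also has nonnegative drift there.

The noise in $Y^{d'}$ comes from $V$, and the noise in the other $Y^d$ comes from $W$. So $Y^{d'}$ has zero covariation with each of them. Under \eqref{eq:sign}, the remaining covariation rates are nonnegative. In both cases, $M$ stopped at $\tau$ has nonnegative drift and values in $[0,1]$. Therefore
\[
M_0\leq\mathbf EM_\tau\leq\Pr(M_\tau>0).
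\]
If $M_\tau>0$ and filter $i$ is accurate throughout $[0,T]$, then $\tau=T$, and $\mathcal S$ occurs by \eqref{eq:positive} and continuity. Condition 2 now gives $\Pr(M_\tau>0)\leq\Pr(\mathcal S)+\epsilon$.
\end{proof}

Stronger hypotheses recover the original inequality.

\begin{corollary}
In Theorem~\ref{th:main}, suppose that \eqref{eq:sign} holds, that all $\zeta^d\geq1$, and that Condition 2 holds with $\epsilon\Pi$ in place of $\epsilon$. Then \eqref{eq:claim} holds.
\end{corollary}

\begin{proof}
We have $\prod_dp_d\geq\Pi$, so \eqref{eq:product} gives $\Pr(\mathcal S)\geq\Pi-\epsilon\Pi$.
\end{proof}

\section{Case Study}
\label{sec:case}

The examples in this section explain why the statement had to change. They play no part in the proof above. Each has two sensors that measure the first coordinate $\xi$, and a single fault pattern consisting of the first sensor. Thus $m=1$, and we drop the index $i$. Condition 1 reduces to $(\nabla h^{d'}g)(\hat x_t)\neq0$, and the policy reduces to $u_t\in\Omega$. We write $V$ for the noise of the second sensor.

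\subsection{Estimation Error}

The factor $1-\epsilon$ in \eqref{eq:claim} suggests that filter failure removes only a proportional share of the safe trajectories. In our first example it removes nearly all of them. The estimate starts near an unstable point. If it falls to the left, the system becomes unsafe while the filter stays accurate. If it falls to the right, an unobserved coordinate loses its strong restoring force, and the system again becomes unsafe.

\begin{Theorem}
\label{th:counter}
Let $0<p<\epsilon<1$ and $\delta>0$. There exist a system with $n=2$, $d'=0$, $\zeta^0=1$, and constant noise coefficients, a horizon $T$, and an input that follows the policy, such that Assumption~\ref{as:model}, the regularity conditions, and Conditions 1 and 2 hold, while
\[
\Pi=p_0\geq p\qquad\text{and}\qquad\Pr(\mathcal S)\leq\delta.
\]
\end{Theorem}

Taking $\delta<(1-\epsilon)p$ contradicts \eqref{eq:claim}. For $d'=0$, Theorem~\ref{th:main} gives a positive bound when $p_0>\epsilon$, and Theorem~\ref{th:counter} shows that this threshold cannot be lowered.

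\begin{proof}
Fix $\beta$ with $p<\Phi(\beta)<\epsilon$, and fix $\eta>0$ with $6\eta\leq\min\{\delta,\epsilon-\Phi(\beta)\}$. We choose large constants $\gamma,\ell,b,\alpha,k,N$ in this order, and we set $T=1/N$.

\emph{The system.} Let $x=(\xi,w)$, $x_0=(\beta/\sqrt{2k},0)$, $\nu=N^{-1/2}I$, and
\begin{align*}
d\xi&=u_1\,dt+\sqrt N\,dW_1,\\
dw&=\big(u_2-Nw-N\alpha\,\phi(\xi)\tanh w\big)dt+b\sqrt N\,dW_2.
\end{align*}
Here $\phi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,2\gamma]$, and equals $0$ on $[3\gamma,\infty)$. We have $g=I$, both noise matrices are invertible, and $f$ has bounded first and second derivatives. Since $\partial f_2/\partial w\leq-N$, the choice $\Theta=(-C,0)^\top$ with $C$ large gives uniform detectability. So the regularity conditions hold.

\emph{The barrier function.} Let $h=H(\xi)\cos(w/\ell)$, where
\[
H(\xi)=\frac{\int_{-2\gamma}^{\xi}e^{-kv^2+4\gamma v}\,dv}{\int_{-2\gamma}^{\infty}e^{-kv^2+4\gamma v}\,dv}.
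\]
The integrand is proportional to a normal density with mean $2\gamma/k$ and variance $1/(2k)$. Hence $|H|<1$ and $\zeta^0=1$. The zeros of $h$ are the lines on which $\xi=-2\gamma$ or $\cos(w/\ell)=0$, so
\[
\bar h\leq\max\Big\{\sup_{\xi\leq-\gamma}|H(\xi)|,\ \gamma/\ell\Big\}.
\]
As $k\to\infty$, the supremum tends to $0$ and $h(x_0)\to\Phi(\beta)$. Thus $p_0=e^{-1/N}(h(x_0)-\bar h)\geq p$ for large $\ell$, $k$, and $N$.

\emph{The input.} Take $u_2=0$ and $P=I$ at time $0$. The Jacobian of $f$ at $(\hat\xi,0)$ is diagonal, so the filter equations give $\hat w\equiv0$, $P_{12}\equiv0$, $P_{11}\equiv1$, and $K=(N,0)^\top$. Condition 1 holds because $H'>0$. Since $H''=(4\gamma-2k\xi)H'$, the constraint \eqref{eq:omega} reads
\[
u_1\geq Nk\hat\xi+\psi(\hat\xi),\qquad\psi=(\bar h-H)/H'-N\gamma.
\]
We use $u_1=Nk\hat\xi+\max\{\psi(\hat\xi),0\}$, which is the admissible input closest to a linear feedback. Because $\bar h<1$, the function $(\bar h-H)/H'$ is bounded above on every half-line $[-R,\infty)$ with $R>0$. For large $N$, the correction $\max\{\psi,0\}$ therefore vanishes on that half-line. Elsewhere it pushes $\hat\xi$ toward the origin, so the closed loop does not explode.

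Put $z=\xi-\hat\xi$, and use the time $s=Nt\in[0,1]$ with rescaled Brownian motions. Without the correction, the closed loop is
\begin{equation}
\label{eq:fast}
\begin{aligned}
dz&=-z\,ds+dW_1-dV,\\
d\hat\xi&=(k\hat\xi+z)\,ds+dV,\\
dw&=-\big(w+\alpha\phi(\xi)\tanh w\big)ds+b\,dW_2.
\end{aligned}
\end{equation}
These equations do not involve $N$. Once the other constants are fixed, we take $R$ and then $N$ so large that the actual trajectory solves \eqref{eq:fast} on $[0,1]$ with probability at least $1-\eta$.

\emph{The trajectories.} We arrange that each of the following statements about \eqref{eq:fast} fails with probability at most $\eta$.

(a) \emph{$|z_s|\leq\gamma/2$ on $[0,1]$.} The law of $z$ involves none of the constants, so it suffices to take $\gamma$ large.

(b) \emph{If $\xi_s\geq3\gamma$ on $[1/2,1]$, then $|w_1-w_{1/2}|>\pi\ell$.} On that event, $w_1-w_{1/2}$ equals
\[
(e^{-1/2}-1)w_{1/2}+b\int_{1/2}^1e^{s-1}\,dW_2.
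\]
Given the past up to time $1/2$, the displayed variable is normal with variance $b^2(1-e^{-1})/2$. So a large $b$ suffices, uniformly in $\alpha$ and $k$.

(c) \emph{If $\xi_s\leq2\gamma$ on $[0,1]$, then $|w_s|\leq\gamma/2$ on $[0,1]$.} Until $\xi$ exceeds $2\gamma$, the drift of $w^4$ is at most
\[
\kappa=\sup_{w\in\mathbb R}\big(6b^2w^2-4\alpha w^3\tanh w\big).
\]
Stop at that time, at $s=1$, or when $|w|=\gamma/2$, whichever is first. Markov's inequality bounds the failure probability by $16\kappa/\gamma^4$, and $\kappa\to0$ as $\alpha\to\infty$.

(d) \emph{For a normal variable $G$ with mean $\beta$ and variance $1$, the following holds. If $G>0$, then $\hat\xi_s\geq4\gamma$ on $[1/2,1]$. If $G<0$, then $\hat\xi_s\leq\gamma$ on $[0,1]$ and $\hat\xi_1\leq-3\gamma$.} To see this, write $\sqrt{2k}\int_0^se^{-kv}\,dV_v=B(1-e^{-2ks})$, where $B$ is a standard Brownian motion on $[0,1]$. Put $G=\beta+B(1)$. Solving for $\hat\xi$ gives
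\[
\hat\xi_s=\frac{e^{ks}}{\sqrt{2k}}\Big[\beta+B(1-e^{-2ks})+\rho_s\Big],
\]
where $|\rho_s|\leq\sqrt{2/k}\,\sup_{[0,1]}|z|$. Let $s_k=(\log k)/(4k)$, and let $k\to\infty$. On $[0,s_k]$, the prefactor is at most $k^{-1/4}$, so $\hat\xi_s\to0$ uniformly in probability. On $[s_k,1]$, we have $e^{-2ks}\leq k^{-1/2}$, so the bracket minus $G$ tends to $0$ uniformly in probability. On $[1/2,1]$, the prefactor tends to infinity uniformly. Hence a large $k$ suffices.

\emph{Conclusion.} Discard the five exceptional events, whose total probability is at most $5\eta$. Suppose that $G<0$. Then (a), (c), and (d) give $\|x-\hat x\|\leq|z|+|w|\leq\gamma$ throughout. At the final time, $\xi<-2\gamma$ and $\cos(w/\ell)>0$, so $h<0$. Suppose instead that $G>0$. Then $\xi\geq3\gamma$, and so $H(\xi)>0$, on $[1/2,1]$. By (b), $\cos(w/\ell)$ is negative somewhere on that interval, and again $h<0$.

Thus $\Pr(\mathcal S)\leq5\eta\leq\delta$. The filter is accurate on $[0,T]$ with probability at least $1-\Phi(\beta)-5\eta\geq1-\epsilon$, which is Condition 2.
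\end{proof}

\begin{remark}
\label{rem:alltime}
With constant coefficients, the error $z$ above is almost surely unbounded on $[0,\infty)$. To obtain Condition 2 for all $t\geq0$, we let the coefficients vary after time $T$. Choose $\gamma$ so that (a) holds on $[0,2]$. Toss an independent coin that shows heads with probability $1-\eta$. On heads, for $t>T$, remove the noise from $w$, and replace $N$ by $N_t=Ne^{-N(t-T)}$ in the noise of $\xi$, in $\nu$, and in the input.

Then $P_{11}\equiv1$ and $K=(N_t,0)^\top$, and the input still follows the policy. After $T$, the value $|w|$ does not increase, and $z$ runs for only one more unit of rescaled time. So the filter is accurate for all $t\geq0$ with probability at least $1-\Phi(\beta)-6\eta\geq1-\epsilon$. The regularity conditions bound only the expected noise covariances from below, and they still hold because nothing changes on tails. Hence \eqref{eq:claim} also fails under this reading when random coefficients are admitted.
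\end{remark}

\subsection{Decay Rate and Relative Degree}

The other two changes are needed even when estimation error is negligible.

\begin{proposition}
\label{prop:counter}
For each case below, there exist dynamics, a barrier function, a margin $\gamma$, and a horizon $T$ such that $u\equiv0$ follows the policy, Assumption~\ref{as:model} and Condition 1 hold, all $q_d>0$, and
\begin{enumerate}
\item[(i)] $d'=1$ and $\Pr(\mathcal S)<\prod_d\big(q_de^{-\zeta^dT}\big)$;
\item[(ii)] $d'=2$ and $\Pr(\mathcal S)<\prod_d\big(q_de^{-T}\big)$.
\end{enumerate}
Reducing the sensor noise gives Condition 2 for any $\epsilon>0$ and changes neither side of these inequalities. The systems have degenerate noise and an uncontrollable mode, so they do not satisfy the regularity conditions.
\end{proposition}

\begin{proof}
Let $x=(\xi,w_0,\ldots,w_{d'})$, $x_0=0$, and
\[
d\xi=-\mu\,dt+b\,dW,\quad\dot w_j=\sin w_{j+1}\ \ (j<d'),\quad\dot w_{d'}=u.
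\]
Take $\nu=\nu_0I$, and take $P=b\nu_0I$ at time $0$. The gain is then $(b/\nu_0,0,\ldots,0)^\top$, and $u\equiv0$ gives $w\equiv\hat w\equiv0$. For $z=\xi-\hat\xi$, the drift of $z^4$ is $12b^2z^2-4(b/\nu_0)z^4\leq9b^3\nu_0$. By stopping and Markov's inequality, Condition 2 holds once $9b^3\nu_0T/\gamma^4\leq\epsilon$.

Let $h=\lambda(H(\xi)+\sin w_0)$ with $\lambda>0$, and let $D=\frac{b^2}{2}\partial_\xi^2-\mu\partial_\xi+1$. By \eqref{eq:chain},
\[
h^d=\lambda\big(D^dH(\xi)+S_d(w_0,\ldots,w_d)\big),
\]
where $S_d$ is a trigonometric polynomial with $S_d(0)=0$ and $\frac{\partial S_d}{\partial w_d}(0)=1$.

Both choices of $H$ below have the following properties. Each $D^dH$ is bounded above and positive at $0$, and $D^{d'}H=1$. Each $h^d$ has a bounded gradient within distance $1$ of its zero set, so $\bar h^d\to0$ as $\gamma\to0$. Fix $\gamma$ so that all $q_d>0$. These numbers do not depend on $\lambda$, $T$, or $\nu_0$. At the estimate, $\nabla h^{d'}g=\lambda$, and \eqref{eq:omega} reads $\lambda u+\hat h^{d'}(x_0)\geq0$. So Condition 1 holds, and $u\equiv0$ follows the policy.

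(i) Take $\mu=0$, $b^2=2$, $H=1+2\cos\xi$, and $\lambda=1/T$. Then $DH=1$. The products $\zeta^dT$ do not depend on $T$, so the right side of (i) is a positive constant. Since $H(\pm\pi)<0$, we have $\Pr(\mathcal S)\leq\Pr(|\xi_T|<\pi)$, which tends to $0$ as $T\to\infty$.

(ii) Take $\mu=1.1$, $b^2=0.2$, and $\lambda=1$, so that $D=\frac1{10}(\partial_\xi-1)(\partial_\xi-10)$. Let
\[
H=1-3e^{\xi}+(3-\xi)e^{10\xi}.
\]
Then $DH=1-0.9e^{10\xi}$ and $D^2H=1$. The zeros of $h^0$ and $h^1$ lie in a half-space $\{\xi\leq R\}$, and their gradients are bounded on every such half-space. Since $H(-1)=1-3/e+4e^{-10}<0$,
\[
\Pr(\mathcal S)\leq\Pr(\xi_T>-1)\leq\mathbf E\,e^{5.5(\xi_T+1)}=e^{5.5-3.025T}.
\]
For large $T$, this is less than $q_0q_1q_2e^{-3T}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{as:model} and the two hypotheses of \cite{zhang2022}, one stopped submartingale gives a finite-horizon safety bound for the fault-tolerant policy. The probability of filter failure must be subtracted, even under the regularity conditions. Under our assumptions, the original exponent cannot be restored, and the sign condition cannot be dropped from the product bound. We have not determined whether these last two changes remain necessary when the regularity conditions are imposed as well.

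\begin{thebibliography}{99}

\bibitem{ames2019}
A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conference}, 2019.

\bibitem{zhang2022}
H.~Zhang, Z.~Li, and A.~Clark, ``Safe control for nonlinear systems under faults and attacks via control barrier functions,'' arXiv:2207.05146. Numbering refers to the version with finite-horizon bounds.

\bibitem{kushner1967}
H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{prajna2007}
S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~8, pp.~1415--1428, 2007.

\bibitem{santoyo2021}
C.~Santoyo, M.~Dutreix, and S.~Coogan, ``A barrier function approach to finite-time stochastic system verification and control,'' \emph{Automatica}, vol.~125, 2021.

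\bibitem{wang2021}
C.~Wang, Y.~Meng, S.~L. Smith, and J.~Liu, ``Safety-critical control of stochastic systems using stochastic control barrier functions,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2021, pp.~5924--5931; arXiv:2104.02585.

\bibitem{clark2021}
A.~Clark, ``Control barrier functions for stochastic systems,'' \emph{Automatica}, vol.~130, 109688, 2021.

\bibitem{yaghoubi2021}
S.~Yaghoubi, G.~Fainekos, T.~Yamaguchi, D.~Prokhorov, and B.~Hoxha, ``Risk-bounded control with Kalman filtering and stochastic barrier functions,'' arXiv:2112.14912.

\bibitem{so2023}
O.~So, A.~Clark, and C.~Fan, ``Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold,'' arXiv:2312.02430.

\bibitem{lin2026}
R.~Lin and M.~Egerstedt, ``Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups,'' arXiv:2601.16198.

\bibitem{clark2020}
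A.~Clark, Z.~Li, and H.~Zhang, ``Control barrier functions for safe CPS under sensor faults and attacks,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2020.

\bibitem{zhang2024}
H.~Zhang, L.~Niu, A.~Clark, and R.~Poovendran, ``Fault tolerant neural control barrier functions for robotic systems under sensor faults and attacks,'' arXiv:2402.18677.

\bibitem{karatzas1991}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd~ed. Springer, 1991.

\end{thebibliography}
\end{document}
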